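# Plug-and-play stability of primal–dual gradient dynamics with application to load sharing in power systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether projected primal–dual gradient dynamics can wind up when the optimization problem keeps changing, with no dwell time and no bound on the rate of change. Consider linear constraints with a fixed matrix, bounded data, and uniformly smooth and strongly convex costs. We prove that the state is bounded if and only if some schedule, even one chosen with knowledge of the future, has bounded accumulated constraint violation. In particular, feasibility at each instant suffices, without a Slater point, a rank condition or a common feasible point. The same criterion holds on every network for the load sharing algorithm of Yi, Hong and Liu, although its line flows carry no cost. This requires outages to be entered as zero limits, and the two limits of a working line to have opposite signs and comparable sizes. Freezing or resetting the variables of an open line can instead make the state unbounded. Finally, consider finitely many configurations of convex private constraints and connected graphs, each with one strongly convex cost. Uniform ultimate boundedness is then equivalent to strict feasibility of every mixture of the configurations.

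*Keywords:* Distributed optimization; Primal–dual dynamics; Arbitrary switching; Windup; Load sharing control

## 1. Introduction

Primal–dual gradient dynamics [2,3] are widely used as distributed controllers. Yi, Hong and Liu [1] designed such an algorithm for agents with private inequality constraints, and applied it to load sharing with generation and line limits. They suggested that it might allow plug-and-play operation, in which loads, costs, generators and lines change while the controller runs. Their analysis, however, concerns one fixed problem.

The obstacle is windup. Each change causes a transient constraint violation, which the multipliers integrate, while the projection at zero discards part of the error of the opposite sign. Repeated changes might therefore drive the multipliers to infinity even if every configuration is feasible. The usual quadratic Lyapunov function does not exclude this, because its center moves at every change.

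For a fixed problem, convergence is established in [4], and augmented versions are exponentially stable under rank conditions [5,6]. Input-to-state stability is proved in [7] for equality constraints. Varying loads and generator commitment are treated in [8], for another algorithm and without line limits. General results on switching between different equilibria use an average dwell time [9]. In online optimization, [10] assumes that one point is feasible at all times and, in the presence of an objective, obtains an accumulated violation of order $\sqrt t$. Bounded multipliers are obtained in [11] when a Slater margin exceeds the change of the constraints per step.

Stability without a margin is known for some systems that have no primal lag. These include load balancing and max-weight routing at critical load [12,13], and products of projections onto affine subspaces [14]. Related sensitivity bounds hold for reflection in polyhedra [15] and for polyhedral gradient flows [16]. To our knowledge, no such result is available for primal–dual dynamics, whose primal variables lag behind the multipliers and may oscillate forever.

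In this paper we prove the following results, none of which restricts the speed of the changes.

(i) For a fixed constraint matrix, bounded data, and uniformly smooth and strongly convex costs, windup occurs only if no schedule has bounded accumulated violation. The violation of the algorithm is within a constant factor of the offline optimum, up to a term independent of the horizon (Corollary 4.4). This follows from an estimate that also allows costs that are not strictly convex (Theorem 4.3).

(ii) For the load sharing algorithm of [1], with uniformly smooth and strongly convex generation costs, boundedness is equivalent to an explicit cut condition (Theorem 5.2). Outages must be entered as zero limits, and line limits must satisfy the balance condition (11). Examples show that neither requirement can simply be dropped.

(iii) For the general algorithm of [1], we allow switching among finitely many sets of convex private constraints and connected graphs, each with one strongly convex cost. We give a necessary and sufficient condition for uniform ultimate boundedness (Theorem 4.6).

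The main proof tests the state against the undamped motions of the unforced system, and rewards test motions for having vanishing multipliers. The role of undamped linear motions for a fixed problem was identified in [17]. Adapting a gauge to the faces of a cone is in the spirit of [15]. The window argument used for (iii) is related to the drift analysis in [18].

Section 2 formulates the problems and Section 3 describes the dynamics. Section 4 contains the stability analysis, Section 5 treats load sharing, and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set, and $\|z\|_\infty=\sup_{t\ge0}|z(t)|$. We write $[a]^+_p=a$ if $a>0$ or $p>0$, and $[a]^+_p=0$ otherwise. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

## 2. Problem formulation

In the first problem, the cost and the right-hand sides vary arbitrarily.

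**Problem 1.** At time $t$,
$$\min_y F_t(y)\quad\text{subject to}\quad a_j^Ty=b_j(t),\ j\in\mathcal J_0;\qquad a_j^Ty\le b_j(t),\ j\in\mathcal J .$$
The index sets are finite, and the matrix $A$ with rows $a_j^T$ is fixed.

**Assumption 1.** $F_t$ is twice continuously differentiable in $y$, and $\nabla F_t(y)$ is measurable in $t$. There are $0<\mu\le\ell$ and an orthogonal projector $\Pi$ such that $\mu\Pi\preceq\nabla^2F_t(y)\preceq\ell\Pi$ for all $t,y$. The input
$$u(t)=-(\nabla F_t(0),\,b(t))$$
is bounded and measurable.

**Assumption 2.** If $\Pi y=0$, $a_j^Ty=0$ for $j\in\mathcal J_0$, and $a_j^Ty\le0$ for $j\in\mathcal J$, then $Ay=0$.

Strongly convex costs correspond to $\Pi=I$, and linear costs to $\Pi=0$. Assumption 2 holds if $\Pi=I$, or if the feasible set is nonempty and bounded at some time.

A *schedule* is any locally integrable function $y(\cdot)$. Its accumulated violation is
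$$\mathcal V(y)=\sup_{0\le s\le t}\left|\left(\int_s^t(Ay-b)\,d\tau\right)^{\oplus}\right|,$$
where $\oplus$ replaces the entries indexed by $\mathcal J$ with their positive parts. In a power system this measures the net energy imbalance and net overload over the worst time window. Let $\mathcal V^*$ be the infimum of $\mathcal V$ over all schedules, including centralized and noncausal ones.

In the second problem, the constraint functions and the graph may change as well.

**Problem 2.** There are $N$ agents and finitely many configurations $k$. In configuration $k$, the agents communicate over a graph with Laplacian $L_k$ and solve
$$\min_{\xi\in\mathbf R^m}\sum_{i=1}^Nf_{i,k}(\xi)\quad\text{subject to}\quad g^i_{j,k}(\xi)\le0,\quad j=1,\dots,J^i,\ i=1,\dots,N .$$
The current configuration $\sigma(t)$ is any signal with finitely many switches on bounded intervals.

**Assumption 3.** The functions in Problem 2 are convex and twice continuously differentiable. In each configuration, the graph is undirected and connected, and at least one cost is strongly convex.

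Let $x=(x_1,\dots,x_N)$ collect the agents' estimates, and let $G_k(x)$ collect the values $g^i_{j,k}(x_i)$. Put
$$\mathbf L_k=L_k\otimes I_m,\qquad F_k(x)=\sum_if_{i,k}(x_i)+\tfrac12x^T\mathbf L_kx .$$
The kernel of $\mathbf L_k$ is the consensus space. Hence Assumption 3 makes all the $F_k$ strongly convex with a common modulus $\mu>0$.

**Remark 2.1.** Suppose the graph is fixed, the cost Hessians are bounded, and the private constraints are affine with fixed normals. Then Problem 2, written with the constraint $\mathbf Lx=0$, is a case of Problem 1 with $\Pi=I$.

## 3. Primal–dual dynamics

The dynamics for Problem 1 have state $z=(y,p)$:
$$\dot y=-\nabla F_t(y)-A^Tp,\qquad
\dot p_j=\begin{cases}a_j^Ty-b_j(t),&j\in\mathcal J_0,\\ [a_j^Ty-b_j(t)]^+_{p_j},&j\in\mathcal J.\end{cases}\tag{1}$$
For Problem 2 we use algorithm (6) of [1], with state $z=(x,v,\lambda)$:
$$\dot x=-\nabla F_\sigma(x)-\mathbf L_\sigma v-\nabla G_\sigma(x)^T\lambda,\qquad \dot v=\mathbf L_\sigma x,\qquad\dot\lambda=[G_\sigma(x)]^+_\lambda.\tag{2}$$
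Inequality multipliers start nonnegative. In (2), the sum $\sum_iv_i$ is constant and has no effect on the dynamics, so we take it to be zero.

Unique solutions exist by Picard iteration with the one-dimensional reflection map; see also [4]. They are global by the growth estimates below.

We now rewrite (1). For $j\in\mathcal J$, let $z_j$ denote the entry $p_j$. Extend $\Pi$ by zero to the multipliers. Along a given solution,
$$\dot z=-\Omega z-H(t)z+u(t)+r(t),\qquad \Omega=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.\tag{3}$$
Here $H(t)=\operatorname{diag}\big(\int_0^1\nabla^2F_t(sy(t))\,ds,\,0\big)$ is symmetric and satisfies $\mu\Pi\preceq H\preceq\ell\Pi$. The term $r$ represents the projection. It vanishes outside $\mathcal J$, and
$$z_j\ge0,\qquad r_j\ge0,\qquad z_jr_j=0,\qquad j\in\mathcal J.$$

**Lemma 3.1.** *Let $z$ and $h$ solve (3) with the same $H(\cdot)$ and with inputs $u$ and $0$, respectively. Then*
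$$|z(t)-h(t)|\le|z(s)-h(s)|+(t-s)\|u\|_\infty,\qquad s\le t.$$

**Proof.** Complementarity gives $(z-h)^T(r_z-r_h)\le0$. Since $\Omega$ is skew-symmetric and $H\succeq0$, we have $\frac{d}{dt}\frac12|z-h|^2\le|z-h||u|$. □

A *lossless orbit* is a function $\zeta(t)=e^{-t\Omega}\zeta(0)$ such that
$$\Pi\zeta(t)=0,\qquad\zeta_j(t)\ge0\qquad\text{for all }t\in\mathbf R,\ j\in\mathcal J .$$
It has constant norm and solves (3) with $u=r=0$, for every $H$. The values of all lossless orbits form a closed convex cone $\mathcal Z$.

The time average of $\zeta$ is $\zeta^0=\Pi_0\zeta(t)$, where $\Pi_0$ is the orthogonal projector onto $\ker\Omega$. For $\rho\in[0,1]$, put $T=I+\rho(I-\Pi_0)$, so that
$$T\zeta=(1+\rho)\zeta-\rho\zeta^0 .$$
Thus $T$ enlarges the oscillating part of $\zeta$ by the factor $1+\rho$. Define
$$\beta_\rho=\sup\left\{\int_s^t(T\zeta)^Tu\,d\tau:\ 0\le s\le t,\ \zeta\text{ lossless},\ |\zeta|\le1\right\}.$$

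Let $Z=\{p:A^Tp=0,\ p_j\ge0\text{ for }j\in\mathcal J\}$. Each $(0,p)$ with $p\in Z$ is a constant lossless orbit. Restricting the supremum to these orbits gives
$$\beta_*=\sup\left\{-\int_s^tp^Tb\,d\tau:\ 0\le s\le t,\ p\in Z,\ |p|\le1\right\}\le\beta_\rho .$$

**Lemma 3.2.** *Under Assumption 1, every solution of (1) and every lossless orbit satisfy*
$$\frac{d}{dt}(T\zeta)^Tz=(T\zeta)^T(u+r).\tag{4}$$
*Moreover, $\beta_0\le2\|z\|_\infty$ and $\beta_*\le\mathcal V^*\le\mathcal V(y)\le2\|z\|_\infty$. If Problem 1 is feasible at every time, then $\beta_*=0$.*

**Proof.** The matrix $T$ commutes with $\Omega$, and $HT\zeta=0$. This gives (4). For $\rho=0$ we have $\zeta^Tr\ge0$, so integrating (4) bounds $\beta_0$.

For $p\in Z$ and any $y$, we have $-p^Tb=p^T(Ay-b)$. This gives $\beta_*\le\mathcal V^*$ and the last claim.

Along (1), $\int_s^t(a_j^Ty-b_j)\,d\tau\le p_j(t)-p_j(s)$, with equality for $j\in\mathcal J_0$. Hence $\mathcal V(y)\le2\|z\|_\infty$. □

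The difficulty in obtaining an upper bound on $z$ is the term $r$ in (4). Its total integral may be infinite, so we must find test orbits on which it has a favorable sign.

## 4. The stability analysis

We first show that, relative to its recent size, a large state is close to $\mathcal Z$.

**Lemma 4.1.** *Suppose Assumptions 1 and 2 hold. For each $\varepsilon>0$ there is $\tau>0$, depending only on $\varepsilon,A,\mathcal J,\Pi,\mu,\ell$, such that every solution of (1) satisfies*
$$\operatorname{dist}(z(t),\mathcal Z)\le\varepsilon|z(t-\tau)|+\tau\|u\|_\infty,\qquad t\ge\tau .$$

**Proof.** By Lemma 3.1 and positive homogeneity, it suffices to find $\tau$ such that $\operatorname{dist}(h(\tau),\mathcal Z)\le\varepsilon$ for every unforced solution $h$ of (3) with $|h(0)|\le1$ and every admissible $H$.

Suppose this fails for each $\tau=n\in\mathbf N$, with solution $h_n$ and corresponding terms $H_n,r_n$. Lossless orbits are unforced solutions, so Lemma 3.1 shows that the distance to $\mathcal Z$ is non-increasing. Thus
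$$\operatorname{dist}(h_n(t),\mathcal Z)>\varepsilon\quad\text{on }[0,n].\tag{5}$$
Also $\frac{d}{dt}\frac12|h_n|^2\le-\mu|\Pi h_n|^2$. Hence $|h_n|\le1$, and the average of $|\Pi h_n|$ over $[0,n]$ tends to zero. So does the average of $|H_nh_n|\le\ell|\Pi h_n|$.

Pass to a subsequence along which the averages of $h_n$ converge to $(\hat y,\hat p)$. Then $\Pi\hat y=0$. Averaging (3) shows that the averages of $r_n$ converge to $(A^T\hat p,-A\hat y)$. This limit is nonnegative and vanishes outside $\mathcal J$. Assumption 2 gives $A\hat y=0$, so the limit is zero. Since $r_n\ge0$, the average of
$$e_n=|r_n|+\ell|\Pi h_n|\ \ge\ |\dot h_n+\Omega h_n|$$
tends to zero.

For each integer $k\geq1$, we can therefore find $n$ and an interval $[c-k,c+k]\subset[0,n]$ on which $\int e_n\le1/k$. With $\xi_k=h_n(c)$, we get
$$|h_n(c+s)-e^{-s\Omega}\xi_k|\le1/k,\qquad |s|\le k .$$
Let $\xi$ be a limit point of $(\xi_k)$. For every $s$, the $\mathcal J$-entries of $e^{-s\Omega}\xi$ are nonnegative. The integral of $|\Pi e^{-s\Omega}\xi|$ over any bounded interval is zero. Hence $\xi\in\mathcal Z$, contradicting (5). □

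Fix $\rho\in(0,1]$, and write $\langle a,c\rangle_T=a^TTc$ and $|a|_T^2=\langle a,a\rangle_T$. Then $|a|\le|a|_T\le\sqrt2|a|$, and $e^{-t\Omega}$ preserves $|\cdot|_T$. Let $\mathcal U$ be the compact set of lossless orbits with $|\zeta|_T=1$, and put
$$I(\zeta)=\{j\in\mathcal J:\zeta^0_j=0\}.$$
A nonnegative trigonometric polynomial with zero mean vanishes identically. Therefore $(T\zeta)_j\equiv0$ for $j\in I(\zeta)$.

**Lemma 4.2.** *For each $\omega>0$ there is $\delta(\omega)>0$ with the following property. If $\zeta\in\mathcal U$, $j\in\mathcal J$ and $\zeta_j^0\le\delta(\omega)$, then some $\zeta'\in\mathcal U$ satisfies $|\zeta'-\zeta|_T\le\omega$ and $I(\zeta')\supseteq I(\zeta)\cup\{j\}$.*

**Proof.** Otherwise there is a sequence of counterexamples with $\zeta_j^0\to0$. Pass to a convergent subsequence on which $j$ and $I(\zeta)$ are constant. Its limit serves as $\zeta'$ for all late terms, a contradiction. □

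We can now prove the main result.

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold, and let $\rho\in(0,1]$. There is a constant $C$, depending only on $A,\mathcal J,\Pi,\mu,\ell,\rho$, such that every solution of (1) satisfies*
$$\tfrac12\beta_0\ \le\ \|z\|_\infty\ \le\ C\big(|z(0)|+\|u\|_\infty+\beta_\rho\big).$$

**Proof.** The lower bound is in Lemma 3.2. For the upper bound we may assume $\beta_\rho<\infty$.

*Step 1: constants.* Let $q=|\mathcal J|$ and $\kappa_q=1/4$. For $k=q-1,\dots,0$, choose $\kappa_k>0$ such that
$$\kappa_k\le\kappa_{k+1}/4,\qquad 6\sqrt{\kappa_k}\le\rho\,\delta(\kappa_{k+1}/4).\tag{6}$$
Put $\varepsilon=\kappa_0/7$, and take $\tau$ from Lemma 4.1. Fix a horizon $t_1$ and set
$$R=\max_{[0,t_1]}|z|_T,\qquad\Delta=|z(0)|+\tau\|u\|_\infty+\beta_\rho .$$
It suffices to show $R\le\Delta/\varepsilon$. Suppose instead that $\Delta<\varepsilon R$.

For $t\le\tau$, Lemma 3.1 gives $|z(t)|\le\Delta$. For $t\ge\tau$, Lemma 4.1 applies. Thus, throughout $[0,t_1]$, the state is within $2\varepsilon R$ of $\mathcal Z$, and so within $3\varepsilon R$ in the norm $|\cdot|_T$. Normalizing a nearest point of $\mathcal Z$, we obtain
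$$|z(t)|_T>3\varepsilon R\ \Longrightarrow\ \langle\zeta(t),z(t)\rangle_T\ge|z(t)|_T-6\varepsilon R\ \text{ for some }\zeta\in\mathcal U.\tag{7}$$
In particular, $\mathcal U$ is nonempty.

*Step 2: choice of a test orbit.* On $[0,t_1]\times\mathcal U$, define
$$Q(t,\zeta)=\max_{t\le s\le t_1}\int_t^s(T\zeta)^Tu,$$
$$\Phi(t,\zeta)=\langle\zeta(t),z(t)\rangle_T+Q(t,\zeta)+\kappa_{|I(\zeta)|}R .$$
The function $Q$ is continuous, and $0\le Q\le\beta_\rho\le\varepsilon R$. The last term of $\Phi$ is upper semicontinuous. Hence the maximizers of $\Phi$ form a nonempty compact set. Choose a maximizer $(t,\zeta)$ with the smallest $t$, and put $k=|I(\zeta)|$ and $\nu=|z(t)|_T$.

Applying (7) at a time when $|z|_T=R$ gives
$$R-6\varepsilon R\le\Phi(t,\zeta)\le\nu+\varepsilon R+R/4 .$$
Thus $\nu\ge R/2$. Since $|z(0)|_T\le\sqrt2\,\varepsilon R<R/2$, we have $t>0$.

Applying (7) at time $t$ gives
$$\nu-\langle\zeta(t),z(t)\rangle_T\le(7\varepsilon+\kappa_k)R\le4\kappa_k\nu .$$
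Both $\zeta(t)$ and $z(t)/\nu$ have unit $T$-norm. Therefore
$$|\zeta(t)-z(t)/\nu|\le\sqrt{8\kappa_k}\le3\sqrt{\kappa_k}.\tag{8}$$

*Step 3: the sign of the projection term.* We claim that $(T\zeta(t))_j<0$ whenever $j\in\mathcal J\setminus I(\zeta)$ and $z_j(t)=0$.

Suppose this fails for some such $j$. Then $k<q$, and (8) gives
$$\rho\zeta_j^0\le(1+\rho)\zeta_j(t)\le6\sqrt{\kappa_k}.$$
By (6) and Lemma 4.2, there is $\zeta'\in\mathcal U$ with $|\zeta'-\zeta|_T\le\kappa_{k+1}/4$ and $|I(\zeta')|\ge k+1$. Consequently,
$$\Phi(t,\zeta')-\Phi(t,\zeta)\ge\big(-\kappa_{k+1}/4-\varepsilon+\kappa_{k+1}-\kappa_k\big)R>0 .$$
This contradicts maximality and proves the claim.

*Step 4: conclusion.* By continuity, each $j\in\mathcal J$ satisfies one of three conditions throughout a neighborhood of $t$: $(T\zeta)_j=0$, or $(T\zeta)_j<0$, or $z_j>0$. In the last case $r_j=0$. Hence $(T\zeta)^Tr\le0$ near $t$.

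Up to an additive constant, $\Phi(s,\zeta)$ equals
$$\left[\langle\zeta(s),z(s)\rangle_T-\int_0^s(T\zeta)^Tu\right]+\max_{s\le s'\le t_1}\int_0^{s'}(T\zeta)^Tu .$$
The first term is non-increasing near $t$ by (4), and the second is always non-increasing. Thus $\Phi(s,\zeta)\ge\Phi(t,\zeta)$ for $s$ slightly smaller than $t$. This contradicts the choice of $t$. □

**Corollary 4.4.** *Suppose Assumption 1 holds with $\Pi=I$. More generally, suppose Assumptions 1 and 2 hold and $\beta_\rho=\beta_*$ for some $\rho\in(0,1]$. Then every solution of (1) satisfies*
$$\mathcal V^*\le\mathcal V(y)\le2\|z\|_\infty\le2C\big(|z(0)|+\|u\|_\infty+\mathcal V^*\big).$$
*Hence the solution is bounded if and only if $\mathcal V^*<\infty$. If Problem 1 is feasible at every time, then $\|z\|_\infty\le C(|z(0)|+\|u\|_\infty)$.*

**Proof.** If $\Pi=I$, every lossless orbit has $y\equiv0$, so it is a constant $(0,p)$ with $p\in Z$. Thus $\beta_\rho=\beta_*$. Now combine Theorem 4.3 with Lemma 3.2. □

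**Remark 4.5.** The constant $C$ is obtained by compactness and is not explicit. We do not claim the upper bound for $\rho=0$ when oscillating lossless orbits exist. The effect of $z(0)$ need not decay, since the set of equilibria may be unbounded without Slater's condition.

We next turn to Problem 2. System (2) is called *uniformly ultimately bounded* if there is $B$ with the following property: for every $R$ there is $t_R$ such that $|z(0)|\le R$ implies $|z(t)|\le B$ for all $t\ge t_R$ and all $\sigma$.

**Theorem 4.6.** *Under Assumption 3, system (2) is uniformly ultimately bounded if and only if, for every probability vector $\alpha$, there is $\xi\in\mathbf R^m$ such that*
$$\sum_k\alpha_kg^i_{j,k}(\xi)<0\qquad\text{for all }i,j .$$

**Proof.** Let $w\in\mathbf R^{Nm}$ be a constant vector in a fixed bounded set. Differentiate $\frac12|z-(w,0,0)|^2$, and use strong convexity of $F_\sigma$ and convexity of $G_\sigma$. This gives
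$$\frac{d}{dt}\tfrac12|z|^2\le C-\tfrac\mu2|x|^2+w^T\dot x+v^T\mathbf L_\sigma w+\lambda^TG_\sigma(w).\tag{9}$$
In this proof, $C$ denotes constants depending only on the configurations. Taking $w=0$ yields
$$|z(t)|\le|z(s)|+C(1+t-s),\qquad s\le t.\tag{10}$$

*Sufficiency.* By compactness of the simplex, there are $\delta_0>0$ and a finite set $\Xi\subset\mathbf R^m$ with the following property. For every $\alpha$, some $\xi\in\Xi$ satisfies
$$\sum_k\alpha_kG_k(\mathbf 1_N\otimes\xi+e)\le-\delta_0\mathbf 1\qquad\text{whenever }|e|\le\delta_0 .$$
Fix an integer $M\ge1$, and put $R_0=|z(0)|$ and $R_1=|z(2M+1)|$. For $n=0,\dots,M$, let $t_n$ minimize $|x|$ on $[2n,2n+1]$. Then $\sum_n|x(t_n)|\le\int_0^{2M+1}|x|$.

Each window $[t_n,t_{n+1}]$ has length between 1 and 3. Let $\alpha$ record the fractions of this window spent in the configurations. With the corresponding $\xi$, take
$$w=\mathbf 1_N\otimes\xi-\delta_0\,v(t_n)/|v(t_n)|,$$
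omitting the last term if $v(t_n)=0$. The graphs are connected and $\sum_iv_i=0$. Hence, for a fixed $\delta_1>0$,
$$\int_{t_n}^{t_{n+1}}\big[v(t_n)^T\mathbf L_\sigma w+\lambda(t_n)^TG_\sigma(w)\big]\le-\delta_1\big(|z(t_n)|-|x(t_n)|\big).$$
Replacing $v(t_n),\lambda(t_n)$ by $v(t),\lambda(t)$ changes this integral by at most $C$ times the variation of $(v,\lambda)$ on the window.

We have $|\dot v|\le C|x|$. Convex functions have affine minorants, so every entry of $\dot\lambda$ is at least $-C(1+|x|)$. Thus the total variation of $(v,\lambda)$ on $[0,2M+1]$ is at most $C\max|z|+C\int(1+|x|)$.

Integrate (9) over the windows, and over the two end pieces with $w=0$. Summing gives
$$\tfrac12(R_1^2-R_0^2)\le C\max_{[0,2M+1]}|z|+\int_0^{2M+1}\!\big(C+C|x|-\tfrac\mu2|x|^2\big)-\delta_1\sum_{n<M}|z(t_n)| .$$
By (10), $\max|z|\le R_0+CM$ and $|z(t_n)|\ge R_1-CM$. Therefore
$$R_1^2-R_0^2\le CR_0-2\delta_1MR_1+CM^2,$$
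with $C$ independent of $M$.

Choose $M$ with $2\delta_1M\ge C+3$. If $R_1>R_0-1$, the last inequality gives $R_1\le B_0:=C+1+CM^2$. Thus $R_1\le\max\{R_0-1,B_0\}$ in all cases. Iterating this estimate and using (10) proves uniform ultimate boundedness.

*Necessity.* Suppose the condition fails for $\alpha$. Put $G_\alpha=\sum_k\alpha_kG_k$ and $\mathbf L_\alpha=\sum_k\alpha_k\mathbf L_k$.

If finitely many finite convex functions are nowhere all negative, then some nontrivial nonnegative combination of them is nonnegative everywhere [19, Theorem 21.1]. Hence there is $\lambda^0\ge0$ with $|\lambda^0|=1$ such that $(\lambda^0)^TG_\alpha\ge0$ on $\ker\mathbf L_\alpha$.

The convex function $x\mapsto\inf_{c\in\ker\mathbf L_\alpha}(\lambda^0)^TG_\alpha(x+c)$ is nowhere $+\infty$ and is nonnegative at zero, so it is finite everywhere. A subgradient at zero is orthogonal to $\ker\mathbf L_\alpha$, and so equals $-\mathbf L_\alpha v^0$ for some $v^0$. The functions
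$$\psi_k(x)=(\lambda^0)^TG_k(x)+(v^0)^T\mathbf L_kx$$
therefore satisfy $\sum_k\alpha_k\psi_k\ge0$. Along (2), the quantity $\Psi=(\lambda^0)^T\lambda+(v^0)^Tv$ satisfies $\dot\Psi\ge\psi_\sigma(x)$.

Assume uniform ultimate boundedness. Start at $(0,0,R\lambda^0)$, and switch periodically with period $h$ and time fractions $\alpha$. By (10), $x$ is bounded and Lipschitz on $[0,t_R]$, uniformly in $h$. Hence $\Psi(t_R)\ge R-O(h)$. Letting $h\to0$ gives $R\le B(1+|v^0|)$, which is false for large $R$. □

The condition of Theorem 4.6 holds if the configurations have a common Slater point. By convexity, it also holds if each is strictly feasible and their constraints differ only by additive constants. It fails when one constraint alternates between $1-\xi\le0$ and $1+\xi\le0$, although both configurations are strictly feasible.

Boundedness also limits the effect of each event, whatever happened before it.

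**Lemma 4.7.** *Let (1) under Assumption 1, or (2) under Assumption 3, switch among finitely many configurations, each having an equilibrium with primal part $y_k^*$. For (2), read $y=x$ and $\Pi=I$. For all $R,\varepsilon>0$, there are $C_R$ and $t_{R,\varepsilon}$ such that every solution with $\|z\|_\infty\le R$ satisfies:*

(i) *$\int_s^t|\Pi(y-y^*_\sigma)|^2\le C_R(1+n)$ whenever $[s,t]$ contains $n$ switches;*

(ii) *$|\Pi(y-y^*_\sigma)|\le\varepsilon$ whenever the current configuration has been in force for time $t_{R,\varepsilon}$.*

**Proof.** In a fixed configuration, convexity gives
$$\frac{d}{dt}\tfrac12|z-z'|^2\le-\mu|\Pi(y-y')|^2$$
for any two solutions. Take $z'$ to be the equilibrium and integrate between switches to obtain (i).

Without further switches, Barbalat's lemma gives $\Pi(y-y_k^*)\to0$. The flow is nonexpansive, so a finite $\varepsilon/2$-net of the admissible states with $|z|\le R$ makes this convergence uniform. This proves (ii). □

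## 5. Plug-and-play load sharing control

### 5.1. Problem statement

Consider any network with $n$ buses and incidence matrix $D$. The load sharing problem of [1], with time-dependent data, is
$$\min\sum_if_{i,t}(P_i)\quad\text{s.t.}\quad P-Dv=P^d(t),\quad\underline P(t)\le P\le\bar P(t),\quad\underline v(t)\le v\le\bar v(t).$$
Here $P$ is the generation, $P^d$ the load, and $v$ the vector of line flows.

**Assumption 4.** The costs are twice continuously differentiable with $0<\mu\le f''_{i,t}\le\ell$, and their derivatives are measurable in $t$. The loads, the limits and $f'_{i,t}(0)$ are bounded and measurable, with $\underline P\le\bar P$. For some $\rho\in(0,1]$,
$$(1+\rho)\,|\bar v_l(t)+\underline v_l(t)|\le\bar v_l(t)-\underline v_l(t)\qquad\text{for all }l,t.\tag{11}$$

**Remark 5.1.** A generator or line is taken out of service by setting both of its limits to zero. A bus leaves by setting its load and all its limits to zero. The controllers and their communication links keep running. Condition (11) holds for all symmetric line limits. It also holds for every finite list of configurations in which each line has either $\underline v_l<0<\bar v_l$ or $\underline v_l=\bar v_l=0$.

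For $\pi\in\mathbf R^n$, define
$$e_t(\pi)=\pi^TP^d(t)-\max\{\pi^T(P-Dv):P,v\text{ within their limits at time }t\}.$$
For a set $S$ of buses, $e_t(\mathbf 1_S)$ is its load minus its generation and import capacities. Similarly, $e_t(-\mathbf 1_S)$ is its minimum generation minus its load and export capacity. The largest accumulated cut deficit is
$$\Gamma=\max_{S,\pm}\ \sup_{0\le s\le t}\int_s^te_\tau(\pm\mathbf 1_S)\,d\tau .$$
If the problem is feasible at every time, then $e_t\le0$ and $\Gamma=0$.

### 5.2. Algorithm and stability

Bus $i$ keeps an estimate $v_i^l$ for each incident line $l$. Let $k$ denote the other end of that line. Algorithm (16) of [1] is
$$\begin{aligned}
\dot P_i&=-f'_{i,t}(P_i)-\gamma_i+\underline\lambda_i-\bar\lambda_i,&\dot\gamma_i&=P_i-\textstyle\sum_lD_{il}v_i^l-P_i^d,\\
\dot{\underline\lambda}_i&=[\underline P_i-P_i]^+_{\underline\lambda_i},&\dot{\bar\lambda}_i&=[P_i-\bar P_i]^+_{\bar\lambda_i},\\
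\dot v_i^l&=D_{il}\gamma_i+\underline\eta_i^l-\bar\eta_i^l-(\theta_i^l-\theta_k^l)-(v_i^l-v_k^l),\quad&\dot\theta_i^l&=v_i^l-v_k^l,\\
\dot{\underline\eta}{}_i^l&=[\underline v_l-v_i^l]^+_{\underline\eta_i^l},&\dot{\bar\eta}{}_i^l&=[v_i^l-\bar v_l]^+_{\bar\eta_i^l}.
\end{aligned}\tag{12}$$
This is (1) with cost $\sum_if_{i,t}(P_i)+\frac12\sum_l(v_i^l-v_k^l)^2$. The constraints are the local balance equations, the equations $v_i^l=v_k^l$, and the limits.

**Theorem 5.2.** *Under Assumption 4, the following are equivalent on every network:*

(a) *one solution of (12) is bounded;*

(b) *every solution of (12) is bounded;*

(c) *some schedule has finite accumulated violation;*

(d) *$\Gamma<\infty$.*

*Moreover, with $C$ depending only on the network and on $\mu,\ell,\rho$,*
$$\tfrac12\mathcal V(y)\le\|z\|_\infty\le C\big(|z(0)|+\|u\|_\infty+\Gamma\big).\tag{13}$$
*In particular, all solutions are bounded if the problem is feasible at every time.*

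**Proof.** Assumption 1 holds, with adjusted constants, for the projector whose kernel is $\{P=0,\ v_i^l=v_k^l\}$. Assumption 2 holds because every primal variable has an upper and a lower limit.

We first show $\beta_\rho=\beta_*$. On a lossless orbit $\zeta$, we have $P\equiv0$ and $v_i^l=v_k^l=:w_l$. The equation $\dot\zeta=-\Omega\zeta$ then shows that $\underline\lambda$, $\bar\lambda$, $\theta$ and $\gamma=\underline\lambda-\bar\lambda$ are constant, and that
$$\dot{\bar\eta}{}_i^l=w_l,\qquad\dot{\underline\eta}{}_i^l=-w_l,\qquad\ddot w_l=-2w_l .$$
Thus $\bar\eta_i^l$ and $\underline\eta_i^l$ differ from their means by $o_l$ and $-o_l$, respectively, where $o_l$ is a sinusoid of some amplitude $c_l\geq0$. Both means are at least $c_l$, since the multipliers are nonnegative.

The mean of $\zeta$ has the form $(0,p^0)$ with $p^0\in Z$. Lower its entries $\bar\eta_i^l$ and $\underline\eta_i^l$ by $c_l$, for all $i,l$, and call the result $p$. Only the differences of these entries enter $A^Tp$. Hence $p\in Z$ and $|p|\le|\zeta|$. By (11),
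$$(T\zeta)^Tu+p^Tb=-2\sum_l\big[(\bar v_l-\underline v_l)c_l+(1+\rho)(\bar v_l+\underline v_l)o_l\big]\le0 .$$
This proves $\beta_\rho=\beta_*$.

Next we show $\beta_*\le2\Gamma$. Let $p\in Z$ with $|p|\le1$, and let $\pi$ be minus its $\gamma$-component. Choose $(P,v)$ attaining the maximum in $e_t(\pi)$, and form $y$ with both flow estimates equal to $v_l$. Then
$$-p^Tb=p^T(Ay-b)\le\gamma^T(P-Dv-P^d)=e_t(\pi).$$
The maximum in $e_t$ is a sum of positively homogeneous functions of the scalars $\pi_i$ and $\pi_i-\pi_k$. Splitting $\pi$ into level sets does not reverse the sign of any of these scalars. Since $|\pi_i|\le1$,
$$e_t(\pi)=\int_0^1\big[e_t(\mathbf 1_{\{\pi>a\}})+e_t(-\mathbf 1_{\{\pi<-a\}})\big]\,da .$$
Integration in time gives $\beta_*\le2\Gamma$. Theorem 4.3 and Lemma 3.2 now yield (13), and hence (d)⇒(b)⇒(a)⇒(c).

Finally, take a schedule with finite violation, and sum its integrated balance equations over $i\in S$. Internal lines contribute bounded terms $\int(v_i^l-v_k^l)$. The integrals of generation and boundary flows exceed those of their limits by at most a constant. Hence $\int_s^te_\tau(\pm\mathbf 1_S)\,d\tau$ is bounded above uniformly in $s,t$. This proves (c)⇒(d). □

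**Corollary 5.3.** *Let the data switch arbitrarily among finitely many feasible configurations satisfying Assumption 4, and let $z(0)$ range over a bounded set. Then the accumulated violation of (12) is uniformly bounded. The integrated squared generation error is at most a constant times one plus the number of switches. The time needed to return to a given neighborhood of the optimal generation, in the absence of further switches, is bounded independently of the history.*

**Proof.** Each configuration has linear constraints and a nonempty compact feasible set, so it has a KKT point. Apply (13) with $\Gamma=0$, and then Lemma 4.7. □

### 5.3. Examples

The following examples show that the treatment of lines matters. In each of them $f_i(P_i)=P_i^2/2$, and every configuration is strictly feasible. In the first two, an open line is deleted from the balance equations, and the switching signal is not required to have a positive dwell time.

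**Example 5.4 (freezing an open line).** Take one line from bus 1 to bus 2, with limits $\pm1$. Both generators have limits $[0,10]$, and the loads are $(7,1)$ or $(1,7)$. While the line is open, its variables are held constant.

Let $s$ be the total time for which the line has been closed. Let $v,\bar\eta,\underline\eta$ denote sums over its two ends, and put
$$\Psi=\sqrt2\cos(\sqrt2s)\,v+(1+\sin\sqrt2s)\,\bar\eta+(1-\sin\sqrt2s)\,\underline\eta .$$
From (12),
$$d\Psi/ds\ge\sqrt2\cos(\sqrt2s)(\gamma_2-\gamma_1)-4 .$$

With the line open, half the squared distance of a bus from its equilibrium decreases at a rate of at least $(P_i-P_i^d)^2+\underline\lambda_i+\bar\lambda_i$. Barbalat's lemma gives $P_i\to P_i^d$, $\underline\lambda_i,\bar\lambda_i\to0$ and $\dot P_i\to0$. Hence $\gamma_2-\gamma_1\to P_1^d-P_2^d=\pm6$.

Now repeat the following procedure. Let $\varsigma$ be the sign of $\cos\sqrt2s$ just after the current value of $s$. With the line open, choose the loads so that $P_1^d-P_2^d=6\varsigma$. Wait at least one time unit, and until $\varsigma(\gamma_2-\gamma_1)\ge5.5$. Then close the line until this quantity falls to 5 or the cosine next vanishes.

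If the state were bounded, each closing would last at least a fixed time or reach the next zero of the cosine. Thus $s\to\infty$. But $5\sqrt2|\cos\sqrt2s|-4$ has mean $10\sqrt2/\pi-4>0$, so $\Psi\to\infty$. Hence the state is unbounded.

**Example 5.5 (resetting an open line).** Take the path 1–2–3 with loads $(1,2,1)$, generator limits $[0,10]$, $[0,1]$, $[0,10]$, and line limits $\pm3$. Close the two lines alternately, with the $k$th period lasting $1/k$. Restart the variables of a line from zero whenever it closes.

If the state were bounded, the flow estimates of the closed line would tend to zero. However,
$$\frac{d}{dt}(\bar\lambda_2-\gamma_2)\ge1+\sum_{l\text{ closed}}D_{2l}v_2^l ,$$
and the right-hand side would tend to 1. Hence the state is unbounded.

**Example 5.6 (violating (11)).** Take a cyclically oriented triangle with unit loads and generator limits $[0,2]$. Give all lines the limits $[-2,-1]$ when $\sin\sqrt2t>0$, and $[1,2]$ otherwise. A circulation is feasible in both cases, so $\Gamma=0$.

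There is a lossless orbit with
$$v_i^l=\sqrt2\cos\sqrt2t,\qquad\bar\eta_i^l=1+\sin\sqrt2t,\qquad\underline\eta_i^l=1-\sin\sqrt2t,$$
and all other entries zero. It satisfies $\zeta^Tu=6(3|\sin\sqrt2t|-1)$, which has positive mean. By (4) with $\rho=0$, every solution of (12) grows linearly.

## 6. Conclusions

For a fixed constraint matrix, bounded data, and uniformly smooth and strongly convex costs, primal–dual dynamics wind up only when every schedule has unbounded accumulated violation. Under Assumption 4, the same holds for the load sharing algorithm of [1] on every network. This establishes its plug-and-play property when outages are entered as zero limits, whereas freezing or resetting the line variables can destroy it. For finitely many configurations satisfying Assumption 3, strict feasibility of all mixtures is the exact condition for uniform ultimate boundedness.

The dependence of the constant in (13) on the network size remains open. It would also be useful to include generator dynamics and the loss of communication links along with the lines.
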